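# Efficient Graph Estimation for Matrix-variate Gaussian Data with Unbounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract:* We observe $n$ independent $p\times q$ Gaussian matrices with row covariance $\Sigma$ and column precision matrix $\Gamma$, and seek the graph of $\Gamma$. For the test of Chen and Liu, the $np$ correlated rows are worth $n(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$ independent samples. We determine what they are worth for the best test when the eigenvectors of $\Sigma$ are unknown and $p\ge nq$, with $p/(nq)$ allowed to diverge. We assume that $q\to\infty$, that $\Gamma$ is well conditioned with at most $q^\vartheta$ nonzero entries per row for some $\vartheta<1/2$, and that a truncated trace of $\Sigma$ is polynomially bounded and has no jump near rank $nq$. The matrix $\Sigma$ need not be sparse or well conditioned, and $n$ may equal one. The answer is $n_*=n^2q(1+4\pi^2\int\varphi^3)/3$, where $\varphi$ is the density of the log-eigenvalues under the Marchenko–Pastur law of $\Sigma$. A procedure that does not know $\Sigma$ comes arbitrarily close to $n_*$, and no procedure exceeds it uniformly over the eigenvectors, even if the eigenvalues are known. This yields the sharp signal threshold for graph recovery with vanishing false discovery rate.

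## 1. Introduction

Matrix-valued observations are often very tall. An expression study records thousands of genes on a few dozen arrays, and a neural recording samples a moderate number of channels at many time points. The usual model is
$$X^{(k)}=\Sigma^{1/2}Z^{(k)}\Psi^{1/2},\qquad k=1,\dots,n,$$
where the $Z^{(k)}$ are independent $p\times q$ standard Gaussian matrices. An unknown mean matrix can be removed at the cost of one observation. Put $\Omega=\Sigma^{-1}$ and $\Gamma=\Psi^{-1}=(\gamma_{ij})$. The column graph is determined by the hypotheses
$$H_{0ij}:\rho_{ij}=0,\qquad \rho_{ij}=-\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}},\qquad 1\le i<j\le q.$$

Chen and Liu (2019) tested these hypotheses by treating the $np$ rows as correlated samples, extending Liu (2013). Their statistic needs the variance correction $A_p=p\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2$, so its effective sample size is $np/A_p$. Efron (2009) found that a quantity of this kind can be very small for microarray data. Whitening the rows would remove the loss, but only $N=nq$ columns are available for estimating $\Sigma$. Remark 1 of Chen and Liu (2019) explains why plug-in whitening is then out of reach. This leaves open how much of the loss is due to the statistic and how much is unavoidable.

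Other work does not settle this question. Leng and Tang (2012), Zhou (2014) and Kim and Park (2026) give rates for penalized estimators. Xia and Li (2017) and Chen and Liu (2018) whiten under conditions that make the nuisance factor accurately estimable. McCormack and Hoff (2023) study efficiency for fixed $p,q$ and $n\to\infty$. Franks et al. (2026) and He and Cheng (2026) need no bound on the condition number, but their results concern the maximum likelihood estimator, which does not exist when $p>nq$. We know of no exact efficiency bound for that regime.

To state the answer, let $\sigma_1\ge\dots\ge\sigma_p>0$ be the eigenvalues of $\Sigma$, and suppose $p\ge N$. For $\operatorname{Im}z>0$, the equation
$$z=-\frac1m+\frac1N\sum_{k=1}^p\frac{\sigma_k}{1+\sigma_km}\tag{1.1}$$
has a unique solution $m(z)$ in the upper half-plane. It is the Stieltjes transform of a probability measure $\mu$ on $(0,\infty)$ that has a density (Silverstein and Bai, 1995; Silverstein and Choi, 1995). Let $\varphi$ be the density of $\log\lambda$ for $\lambda\sim\mu$, and define
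$$J=\frac13+\frac{4\pi^2}3\int\varphi(t)^3\,dt,\qquad n_*=nNJ.\tag{1.2}$$
The second term of $J$ is the free Fisher information (Voiculescu, 1993) of the log-spectrum.

Under conditions (C1)–(C3) of Section 4, which are those listed in the abstract, we prove the following.

1. Each $\rho_{ij}$ can be estimated as accurately as from $(1-\epsilon)n_*$ independent samples, for any fixed $\epsilon>0$, without knowledge of $\Sigma$ (Theorem 1). No test does better than $n_*$ uniformly over the eigenvectors of $\Sigma$ (Theorem 3).

2. For graphs with about $\varpi$ edges, where $\varpi\to\infty$ and $\varpi=o(q^{1+\vartheta})$, the signal size $\{2\log(q^2/\varpi)/n_*\}^{1/2}$ is a sharp minimax threshold. Above it, false and missed discoveries both have vanishing rates. Below it, the two rates sum to at least $1-o(1)$ (Theorem 4).

3. When $p/N\to\infty$, the value $np/A_p$ is optimal for well-conditioned $\Sigma$, but it can be far from optimal otherwise. If the rows follow a random walk, then $np/A_p\sim 3n/2$ while $n_*\sim n^2q$. For some $\Sigma$, every whitening based on spectral shrinkage loses a factor of order $p/N$ (Section 5).

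An unbounded ratio $p/N$ creates two difficulties. First, the information available when $\Sigma$ is known can exceed $n_*$ by an unbounded factor. The lower bound therefore needs a curvature estimate for the marginal likelihood that does not involve $p$ (Lemma 6). Second, attaining $n_*$ can require indefinite weights. Our weights need the columns to be whitened to accuracy $o(J^{-1/2})$, which we reach by a recursion.

## 2. Notations and Organization of the paper

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $A'$ for the transpose, and $\Phi$ for the standard normal distribution function. For $B\subset[q]=\{1,\dots,q\}$, the matrix $X_B^{(k)}$ consists of the columns of $X^{(k)}$ in $B$. Put
$$g_z(x)=\frac{x}{x-z},\qquad u_\nu(z)=\int g_z\,d\nu,\qquad u=u_\mu=1+zm.$$

All limits are taken as $q\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(q^{-K})$ for every $K$. An $o(1)$ bound holds w.o.p. if it does so for each fixed tolerance. Constants $c,C$ may depend on fixed parameters, except that a constant multiplying a displayed power of the tuning parameter $\eta$ does not depend on $\eta$.

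Section 3 describes the procedure, Section 4 states the theory, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the supplementary material that follows.

## 3. Methodology

The procedure uses the constants $M\ge2$ and $\vartheta$ of Section 4 and a small $\eta>0$. Put
$$\tau=1/M,\quad s=q^\vartheta,\quad \zeta=(1/2-\vartheta)/2,\quad l_*=\lceil M/\zeta\rceil+1,\quad\theta=\log q/\sqrt{nN}.$$

### 3.1 Construction of test statistics

Fix $i<j$ and a set $B$ of other columns. Following Ren et al. (2015), regress both columns on $B$:
$$X_a^{(k)}=X_B^{(k)}\beta_a+\varepsilon_a^{(k)},\qquad a\in\{i,j\}.$$
The residuals are independent of the columns in $B$ and have covariance $\Sigma\otimes C_0$. Here $C_0^{-1}$ is the $\{i,j\}$ block of the precision matrix of the columns $B\cup\{i,j\}$. Given estimates $\hat\beta_a$ with residuals $\hat\varepsilon_a^{(k)}$, and a symmetric weight $W$ computed from the columns in $B$, define the $2\times2$ matrix
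$$\hat C(W)_{ab}=\frac1{nN}\sum_{k=1}^n\hat\varepsilon_a^{(k)\prime}W\hat\varepsilon_b^{(k)}.$$
Its effective sample size is $n\,r(W)$, where
$$r(W)=\{\operatorname{tr}(W\Sigma)\}^2/\operatorname{tr}\{(W\Sigma)^2\}.$$
The choice $W=I$ gives $np/A_p$.

Let $\Theta$ estimate the precision matrix of the columns in $B$, up to scale, from those columns alone. Put $N'=n|B|$ and
$$\hat S=N^{-1}\sum_kX_B^{(k)}\Theta X_B^{(k)\prime}.$$
Let $\hat\lambda_1\le\dots\le\hat\lambda_{N'}$ be its nonzero eigenvalues and $\hat\mu$ their empirical law. Define
$$\hat u=u_{\hat\mu},\qquad\hat\lambda_*=\hat\lambda_{\lceil\tau N/2\rceil},\qquad\hat w=1-\hat\lambda_1/\hat\lambda_*.$$
Set $\delta=\eta\hat w$, $z_k=\hat\lambda_ke^{\mathrm i\delta}$ and $\mathcal K=\{k:\delta|1-\hat u(z_k)|\ge\eta^3\}$. Our weight is
$$\hat W=\frac2{N'}\sum_{k\in\mathcal K}\operatorname{Re}\big[\{1-\hat u(z_k)\}^2(\hat S-z_kI)^{-1}\big].\tag{3.1}$$
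Like the shrinkage rules of Ledoit and Péché (2011) and Ledoit and Wolf (2022), it is built on a Hilbert transform of the spectrum. Its purpose is to make $r(W)$ large, and it need not be positive definite. Let
$$\hat J_1=\frac2{N'}\sum_{k\in\mathcal K}\operatorname{Re}\big[\hat u(z_k)\{1-\hat u(z_k)\}\big],\qquad \hat J_2=\operatorname{Var}_{\hat\mu}\Big(\frac2{N'}\sum_{k\in\mathcal K}\operatorname{Re}g_{z_k}\Big).$$

Now take $B=[q]\setminus\{i,j\}$, and take $\Theta,\hat\beta_i,\hat\beta_j$ from the pair step of level $l_*$ below. With $\hat C=\hat C(\hat W)$, define
$$\hat\rho_{ij}=\frac{\hat C_{ij}}{(\hat C_{ii}\hat C_{jj})^{1/2}},\qquad\hat n_{ij}=nN\frac{\hat J_1^2}{\hat J_2},\qquad\hat T_{ij}=\hat n_{ij}^{1/2}\hat\rho_{ij}.\tag{3.2}$$

### 3.2 Initial estimators

We define matrices $\hat\Theta_B^{(l)}$ recursively, starting from $\hat\Theta_B^{(0)}=I$. Each depends only on the columns in $B$.

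**Pair step of level $l$.** For $i,j\notin B$, form $\hat S$ with $\Theta=\hat\Theta_B^{(l-1)}$, and put
$$\hat\delta=q^{-\zeta(l-1)}+\hat w\log q,\qquad z=\begin{cases}(1-\hat\delta)\hat\lambda_*,&\hat\delta\le\tau/8,\\-\hat\lambda_*,&\text{otherwise,}\end{cases}\qquad W_0=(\hat S-zI)^{-1}.$$
For $a\in\{i,j\}$, let
$$\hat\beta_a=\arg\min_\beta\Big\{\frac1{2nN}\sum_k(X_a^{(k)}-X_B^{(k)}\beta)'W_0(X_a^{(k)}-X_B^{(k)}\beta)+\theta|\beta|_1\Big\}.\tag{3.3}$$
This problem is convex because $z<\hat\lambda_1$. Let $\hat P^{ij}$ be $\hat C(W_0)^{-1}$ divided by its $(i,i)$ entry. Spectrally weighted Lasso estimators appear in Ćevid et al. (2020). The case $z>0$ is a negative ridge, whose usefulness in regression was observed by Kobak et al. (2020).

**Assembly.** Run the pair step for every $i<j$ in $B$, regressing on $B\setminus\{i,j\}$. With $o=\min B$, form the symmetric matrix with entries
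$$\hat\gamma_{oo}=1,\qquad\hat\gamma_{jj}=\hat P^{oj}_{jj},\qquad\hat\gamma_{ij}=\hat\gamma_{ii}\hat P^{ij}_{ij}.$$
Keep an entry only if its modulus is among the $s'=\lceil(2l_*+1)s\rceil$ largest in both its row and its column. The result is $\hat\Theta_B^{(l)}$.

If this matrix is undefined or not positive definite, replace it by $I$. If (3.2) is undefined, set its three quantities to zero. The whole procedure solves $O(q^{2l_*})$ convex programs.

### 3.3 FDR control procedure

Let $p_{ij}=\exp\{-(1-\eta)\hat T_{ij}^2/2\}$, and apply the procedure of Benjamini and Hochberg (1995) to these values at level $1/\log q$. We write FDR for the expected proportion of reported edges that are false, and FNR for the expected proportion of true edges that are missed.

## 4. Theoretical Results

For $0<x<p$, define $\kappa(x)$ and the truncated trace $d(x)$ by
$$\sum_k\min\{1,\sigma_k/\kappa(x)\}^2=x,\qquad d(x)=\sum_k\min\{1,\sigma_k/\kappa(x)\}.$$
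Put $d(x)=p$ for $x\ge p$. The function $d$ is nondecreasing. For fixed $M\ge2$, $\tau=1/M$ and $0<\vartheta<1/2$, we assume:

**(C1)** $\lambda_{\max}(\Gamma)\le M\lambda_{\min}(\Gamma)$.

**(C2)** Each row of $\Gamma$ has at most $q^\vartheta$ nonzero entries.

**(C3)** $p\ge N$ and $d((1+\tau)N)\le\min\{M\,d((1-\tau)N),\ q^M\}$.

The bound by $q^M$ holds whenever $p\le q^M$. The other bound excludes a cliff at rank $N$, such as about $N$ dominant factors above a very long flat tail. For a given $\Sigma$, it can fail on at most $\log p/\log M$ disjoint windows $[(1-\tau)N,(1+\tau)N]$. We write
$$D=d((1+\tau)N)/N\ge1.$$

### 4.1 Asymptotic normality of the proposed test statistics

**Proposition 1.** *Under (C3), $J\asymp D^2$. Equivalently, $n_*\asymp n\,d(N)^2/N$.*

**Theorem 1.** *Assume (C1)–(C3), and fix a sufficiently small $\eta>0$. Uniformly in $i<j$,*
$$\hat n_{ij}^{1/2}\,\frac{\hat\rho_{ij}-\rho_{ij}}{1-\rho_{ij}^2}\Rightarrow N(0,1).$$
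*Moreover, $\max_{i<j}|\hat n_{ij}/n_*-1|\le C\eta^{1/3}$ w.o.p.*

Both statements are uniform over the models that satisfy (C1)–(C3). Hence $n_*$ itself is attained if $\eta\to0$ slowly enough.

### 4.2 Guarantee on FDR control

**Theorem 2.** *Under the conditions of Theorem 1, $\mathrm{FDR}=O(1/\log q)$.*

### 4.3 Power analysis and optimality

Let $\mathcal O(\Sigma)=\{cO\Sigma O':c>0,\ O\text{ orthogonal}\}$. Both $n_*$ and $d$ are constant on this set.

Suppose $\gamma_{ij}=0$, and let $\gamma_i,\gamma_j$ be the corresponding columns of $\Gamma$. The matrix
$$\Gamma_t=\Gamma-t(\gamma_i\gamma_j'+\gamma_j\gamma_i')/\sqrt{\gamma_{ii}\gamma_{jj}}$$
has $\rho_{ij}=t$. If $\Gamma$ satisfies (C1) and (C2) and $t\to0$, so does $\Gamma_t$, with slightly larger constants.

**Theorem 3.** *Assume (C3), fix $h>0$ and $0<\alpha<1$, and let $t=h/\sqrt{n_*}$. Every test $\phi$ with $\sup_{\Sigma_1\in\mathcal O(\Sigma)}\mathbb E_{\Gamma,\Sigma_1}\phi\le\alpha+o(1)$ satisfies*
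$$\inf_{\Sigma_1\in\mathcal O(\Sigma)}\mathbb E_{\Gamma_t,\Sigma_1}\phi\le\Phi\{\Phi^{-1}(\alpha)+h\}+o(1).$$

By Theorem 1, the one-sided test based on $\hat T_{ij}$ reaches this bound up to $O(\eta^{1/3})$.

Let $\mathcal G(\varpi,\rho)$ consist of the matrices that satisfy (C1) and (C2), have between $\varpi$ and $2\varpi$ edges, and have $|\rho_{ij}|\ge\rho$ on every edge.

**Theorem 4.** *Assume (C3), $\varpi\to\infty$ and $\varpi=o(q^{1+\vartheta})$. Fix $0<\epsilon<1$ and put*
$$\rho_*=\sqrt{2\log(q^2/\varpi)/n_*}.$$

*(i) For small enough fixed $\eta$, the procedure of Section 3 has $\mathrm{FDR}+\mathrm{FNR}\to0$ uniformly on $\mathcal G(\varpi,(1+\epsilon)\rho_*)\times\mathcal O(\Sigma)$.*

*(ii) For every procedure, including those that use $\sigma_1,\dots,\sigma_p$, the supremum of $\mathrm{FDR}+\mathrm{FNR}$ on $\mathcal G(\varpi,(1-\epsilon)\rho_*)\times\mathcal O(\Sigma)$ is at least $1-o(1)$.*

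### 4.4 Convergence rate of the initial estimators

Let $\Gamma_B$ be $(\Psi_{BB})^{-1}$ scaled to have first diagonal entry one. Put
$$\delta_l=\min\{1,\ q^{-\zeta(l-1)}+D^{-1}\log q\}.$$

**Proposition 2.** *Under (C1)–(C3), w.o.p. all estimators computed at level $l$, $1\le l\le l_*$, satisfy*
$$|\hat\beta_a-\beta_a|_1\le C\delta_ls\theta,\qquad|\hat\beta_a-\beta_a|_2\le C\delta_l\sqrt s\,\theta,\qquad\|\hat\Theta_B^{(l)}-\Gamma_B\|\le C\delta_ls\theta.\tag{4.1}$$

## 5. Examples

**Proposition 3.** *Let $p/N\to\infty$, with $p$ bounded by a power of $q$. In each case below, (C3) holds for some $M$.*

*(a) If $N\sigma_{k+1}^2=o(\sum_{j>k}\sigma_j^2)$ for some $k=o(N)$, then*
$$n_*\sim n\Big(\sum_{j>k}\sigma_j\Big)^2\Big/\sum_{j>k}\sigma_j^2.$$

*(b) If $\sigma_k=k^{-\gamma}$, then $n_*$ has the following order.*

| $0\le\gamma<1/2$ | $1/2<\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
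| $np$ | $nN(p/N)^{2-2\gamma}$ | $nN\log^2(p/N)$ | $nN$ |

*(c) If $\Sigma=(\min(k,l))_{k,l\le p}$, then $n_*\sim n^2q$. Here it suffices that $n$, rather than $p$, is bounded by a power of $q$.*

*(d) If $\lfloor N/2\rfloor$ eigenvalues equal $p$ and the others equal one, then $n_*\asymp np$. However, for $|B|=q-2$, any positive definite $\Theta$ and any nonzero weight $W=f(\hat S)$ with $f\ge0$, we have $r(W)\le CN$ w.o.p.*

With $k=0$, part (a) shows that $A_p$ cannot be improved for a well-conditioned $\Sigma$ with unknown eigenvectors. With $k>0$, it shows that $o(nq)$ latent factors cost nothing, however strong they are. Part (d) is an information-level counterpart of Remark 1 of Chen and Liu (2019): spectral de-correlation of the rows fails, although the information is present in the data.

## 6. Discussions and future work

The lower bounds treat the eigenvectors of $\Sigma$ as unknown. Knowledge that $\Omega$ is sparse can give more power, as with the sandwich estimator of Chen and Liu (2018). We have not treated spectra that violate (C3), and we do not claim that (1.2) is the answer for them.

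The procedure was designed to establish attainability. Its cost is polynomial with a large exponent, its FDR is conservative, and we have not examined it numerically. It would be useful to know whether a single iteration on the full data can replace the leave-two-out recursion.

---

# Supplementary Material

## S1. Technical Lemmas

Condition (C3) is in force throughout. Let $Z$ be a $p\times N'$ matrix with rows $y_k'/\sqrt N$, where the $y_k$ are independent standard Gaussian vectors. For weights $b=(b_k)$, put
$$H_b=N^{-1}\sum_kb_ky_ky_k',\qquad G=H_\sigma=Z'\Sigma Z.$$

We use two standard inequalities. A centered Gaussian quadratic form $\mathcal Q$ with variance $v$, whose matrix has norm at most $b$, satisfies
$$\mathbb P(\mathcal Q>x)\le\exp\{-x^2/(2v+4bx)\}.\tag{S.1}$$
A 1-Lipschitz function of a uniform orthonormal frame of fewer than $N$ vectors in $\mathbb R^N$ deviates from its mean by $x$ with probability at most $2e^{-cNx^2}$ (Meckes, 2019). By (S.1) and a net argument, if $N'\le2N$, $0\le b_k\le1$ and $\sum b_k^2\le2N$, then
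$$\mathbb P(\|H_b-\mathbb EH_b\|>x)\le e^{-cNx}\qquad(x\ge C_1).\tag{S.2}$$

**Lemma 1.** *The function $u$ extends continuously to $(0,\infty)$, with $\operatorname{Im}u(x)=\pi\varphi(\log x)$ and $|u|\le CD$. The density of $D\log\lambda$ under $\mu$ is uniformly bounded and uniformly Hölder of order $1/3$. For $\delta\le1/D$,*
$$|u(xe^{\mathrm i\delta})-u(x)|\le CD(D\delta)^{1/3}.\tag{S.3}$$
*Finally, $\int(1-2\operatorname{Re}u)^2d\mu=\int2\operatorname{Re}\{u(1-u)\}\,d\mu=J$.*

**Proof.** Put $\alpha_k=\sigma_km/(1+\sigma_km)$. Equation (1.1) and its imaginary part give
$$u=N^{-1}\sum\alpha_k,\qquad\operatorname{Im}z=\frac{\operatorname{Im}m}{|m|^2}\Big(1-\frac1N\sum|\alpha_k|^2\Big).\tag{S.4}$$
Thus $\sum|\alpha_k|^2\le N$. Let $\omega^2=N^{-1}\sum(\operatorname{Im}\alpha_k)^2$. We claim that
$$|u|\le CD,\qquad\operatorname{Im}u\le CD\omega.\tag{S.5}$$

If $p\le(1+\tau)N$, this is the Cauchy–Schwarz inequality. Otherwise scale $\Sigma$ so that $\kappa((1+\tau)N)=1$, and put $a_k=\min(1,\sigma_k)$. Choose $L$ with $(1+1/L)^2=1+\tau/2$. At most $(1+\tau/2)N$ indices have $\sigma_k|m|>L$, since these have $|\alpha_k|>L/(1+L)$. The other indices satisfy $|1+\sigma_km|\le1+L$ and carry $\sum a_k^2\ge\tau N/2$. Summing over them gives $|m|\le C$ and $\operatorname{Im}m\le C\omega$.

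For a small constant $c_1$, only $O(N)$ indices have $\sigma_k\ge c_1$. By Cauchy–Schwarz they contribute at most $C$ to $|u|$ and $C\omega$ to $\operatorname{Im}u$. The rest have $\sigma_k=a_k$ and $|1+\sigma_km|\ge1/2$, and contribute at most $2D|m|$ and $4D\operatorname{Im}m$. This proves (S.5).

Let $v=N^{-1}\sum\alpha_k^2$. Differentiating (1.1) gives
$$z\frac{du}{dz}=\frac{(u-v)(u-1)}{1-v},\qquad|1-v|\ge1-\operatorname{Re}v\ge2\omega^2.$$
By (S.5), $(\operatorname{Im}u/D)^3$ is uniformly Lipschitz as a function of $D\log z$. An analogous bound for additive convolution is due to Biane (1997). So the harmonic function $\operatorname{Im}u/D$ is Hölder of order $1/3$, and its gradient at height $y\le1$ is $O(y^{-2/3})$. Integration in $y$ gives the continuous extension and (S.3). Stieltjes inversion identifies $\varphi$.

Put $f(w)=1-2u(e^w)$ on the strip $0\le\operatorname{Im}w\le\pi$. It is bounded, real on the upper edge, and tends to $\pm1$ as $\operatorname{Re}w\to\pm\infty$ inside the strip. On the lower edge it equals $\xi-2\pi\mathrm i\varphi$, where $\xi=1-2\operatorname{Re}u$. Cauchy's theorem for $f^3$ gives
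$$\int(-6\pi\xi^2\varphi+8\pi^3\varphi^3)\,dt+2\pi=0,$$
that is, $\int\xi^2d\mu=J$. The last identity follows from $2\operatorname{Re}\{u(1-u)\}=(1-\xi^2+4\pi^2\varphi^2)/2$. ∎

Call $(x,y]\subset(0,\infty)$ *$L$-short* if $1-x/y\le L/D$. Call $\nu$ *close* to $\mu$ if, for every fixed $L$, $\nu(I)-\mu(I)=o(1)$ uniformly over $L$-short intervals. By Lemma 1, closeness persists when each atom of $\nu$ is multiplied by $1+o(1/D)$.

**Lemma 2.** *Let $N'\le N$ and $N'/N\to1$. Let $\lambda_1\le\dots\le\lambda_{N'}$ be the eigenvalues of $G$, with empirical law $\mu_G$, and put $\lambda_*=\lambda_{\lceil\tau N/2\rceil}$. There is a nonrandom $\lambda_-\ge0$ such that w.o.p.:*

*(i) $\mu_G$ is close to $\mu$;*

*(ii) $\lambda_1\ge\lambda_-$, also after up to $N$ independent columns are appended to $Z$, and*
$$c/D\le1-\lambda_1/\lambda_*\le1-\lambda_-/\lambda_*\le C/D.$$

**Proof.** (i) By interlacing we may take $N'=N$. Replacing one column of $Z$ changes the distribution function of $\mu_G$ by at most $2/N$. By the bounded differences inequality, it suffices to show that $\mathbb E\mu_G$ is close to $\mu$. Let $\bar m$ be its Stieltjes transform. We first prove that
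$$\operatorname{Im}z\,|\operatorname{Im}\bar m(z)-\operatorname{Im}m(z)|\to0\quad\text{uniformly on }|z|\le N^C\operatorname{Im}z.\tag{S.6}$$

Scale so that $\operatorname{Im}z=1$, and suppose first that $\operatorname{Im}\bar m\ge\epsilon$. Let $G_k$ be $G$ without its $k$th summand, and put $m_k=y_k'(G_k-z)^{-1}y_k/N$ and $b_k=\min(1,\sigma_k)$. Then
$$1+z\bar m=\frac1N\sum_k\mathbb E\frac{\sigma_km_k}{1+\sigma_km_k}.$$
The rank-one and nuclear norm bounds for resolvents give $|\mathbb Em_k-\bar m|\le b_k/N$. Inequality (S.1) and bounded differences give $\mathbb E|m_k-\bar m|^4\le C/N^2$ and $\mathbb P(|m_k-\bar m|>\epsilon/2)\le Ce^{-cN}$. Also $|1+\sigma_k\bar m|\ge c\max(1,\sigma_k)$. The factor $|1+\sigma_km_k|^{-1}$ is bounded when $|m_k-\bar m|\le\epsilon/2$, and is always at most $|z|$. Now use the identity
$$\frac{\sigma x}{1+\sigma x}-\frac{\sigma\bar m}{1+\sigma\bar m}=\frac{\sigma(x-\bar m)}{(1+\sigma\bar m)^2}-\frac{\sigma^2(x-\bar m)^2}{(1+\sigma\bar m)^2(1+\sigma x)}.$$
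It shows that $\bar m$ solves (1.1) at a point $\tilde z=z+O(V/N)$, where $V=N^{-1}\sum b_k^2$.

By (S.4), $\operatorname{Im}\tilde z\le C-cV$. This forces $V\le C$, so $\tilde z=z+O(1/N)$. Uniqueness gives $\bar m=m(\tilde z)=m(z)+O(1/N)$. If instead $\operatorname{Im}z\operatorname{Im}\bar m<\epsilon$, raise $\operatorname{Im}z$ until equality holds. Both $\operatorname{Im}z\operatorname{Im}\bar m$ and $\operatorname{Im}z\operatorname{Im}m$ increase along the way, so both were at most $\epsilon+o(1)$. This proves (S.6).

Take a sequence of $L$-short intervals $(x,y]$ and pass to subsequences. If $D\to\infty$, map both measures by $\lambda\mapsto D(\lambda/y-1)$. By (S.6), their vague limits have the same Poisson integral, and so coincide. The limit has no atoms by Lemma 1, so the masses of $(x,y]$ differ by $o(1)$. If $D$ is bounded, apply the same argument to $\lambda\mapsto\lambda/y$ and the intervals $(0,y]$. The limit then has no atom at $1$.

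(ii) Put $\kappa_-=\kappa((1-\tau)N)$, $D_-=d((1-\tau)N)/N\asymp D$ and $a_k=\min(1,\sigma_k/\kappa_-)$. The matrix $G-\kappa_-H_a$ is positive semidefinite with rank at most $(1-\tau)N$. By (S.2),
$$\lambda_1\ge\lambda_-:=\kappa_-(D_--C_1)_+,\qquad\lambda_*\le\kappa_-(D_-+C_1).$$
This gives the upper bound. For the lower bound, $\mu_G([\lambda_1,\lambda_*])\ge\tau/2$, while a $c$-short interval has $\mu$-mass $O(c)$ for small $c$. ∎

**Lemma 3.** *Let $\nu$ be close to $\mu$, and let $c\eta\le D\delta\le C\eta$ for a small fixed $\eta$. Put $v(y)=u_\nu(ye^{\mathrm i\delta})$ and $\xi_\nu=1-2\operatorname{Re}v$. For large $q$, $|v|\le CD$ with $C$ independent of $\eta$. Both $\int\xi_\nu^2d\nu$ and $\int2\operatorname{Re}\{v(1-v)\}d\nu$ equal $J+O(\eta^{1/3}D^2)$.*

**Proof.** The kernel $g_{ye^{\mathrm i\delta}}(x)/D$ has supremum and variation $O(1/\eta)$ in each variable. Its modulus is at most $1/L$ unless $x$ and $y$ bound an $L$-short interval. Discard that part of the kernel. In each variable, the remainder has bounded variation and is supported on two $L$-short intervals. The same holds for a product of two such kernels, or their conjugates, that share the variable $y$.

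Replace $\nu$ by $\mu$ one variable at a time, and let $L\to\infty$ after $q\to\infty$. This changes $v$ by $o(D)$ uniformly, and the two integrals by $o(D^2)$. Lemma 1 completes the proof. ∎

We also record that
$$\xi_\nu(x)=\int k_\delta(x,y)\,d\nu(y),\qquad k_\delta(x,y)=\frac{x^2-y^2}{|x-ye^{\mathrm i\delta}|^2}=2\operatorname{Re}g_{ye^{\mathrm i\delta}}(x)-1.\tag{S.7}$$
The kernel $k_\delta$ is antisymmetric, so $\int\xi_\nu\,d\nu=0$.

Call a $p\times p$ matrix $R$ *$\delta$-regular* if
$$\|R\|+N^{-1/2}\|R\|_F\le C\delta,\qquad\|RZ\|\le C,\qquad\|Z'RZ\|\le C/\delta.$$
Put $R_z=(ZZ'-z\Omega)^{-1}$, so that $Z'R_zZ=g_z(G)$, and write $u_z=u_{\mu_G}(z)$. Let $\|g\|_V$ be the supremum of $|g|$ plus the variation of $g$, both on $[\lambda_-,\infty)$.

**Lemma 4.** *Let $N'$ be as in Lemma 2, and fix $\chi>0$. Let $\delta\in(0,1]$, at most $N$ nonzero numbers $z$, and real coefficients $c_z$ with $\sum|c_z|\le2$ be functions of $Z$. Suppose that $\|g_z\|_V\le1/(\chi\delta)$ and $|1-u_z|\ge\chi/\delta$ w.o.p. Then w.o.p. each $R_z$ is $\delta$-regular, and*
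$$\frac{\operatorname{tr}R_z}N=\frac{u_z}{1-u_z}+o(1),$$
$$\frac1N\Big\|\sum_zc_z\operatorname{Re}\{(1-u_z)^2R_z\}\Big\|_F^2=\operatorname{Var}_{\mu_G}\Big(\sum_zc_z\operatorname{Re}g_z\Big)+o(\delta^{-2}).$$
*The same conclusions hold for $(Z\Upsilon Z'-z\Omega)^{-1}$ if $\|\Upsilon-I\|=o(\delta)$.*

**Proof.** Append $2h\le N$ independent columns $Z_1=(Z_2,Z_3)$, in two groups of $h\ge\lfloor\sqrt N\rfloor$. Let $G^+$ be the enlarged Gram matrix. Denote the blocks of $g_z(G^+)$ by $g_{ab}$, with index $0$ for the original columns. The resolvent identity gives
$$I+Z_1'R_zZ_1=(I-g_{11})^{-1},\qquad Z_1'R_zZ=(I-g_{11})^{-1}g_{10}.\tag{S.8}$$

The eigenvectors of $G^+$ are Haar distributed. Let $P_j$ project onto the first $j$ of them. By concentration on the sphere and a net argument, w.o.p. every block $(P_j)_{11}$ is within $C\sqrt{h/N}$ of its mean. Summation by parts writes $g(G^+)=\sum b_jP_j$ with $\sum|b_j|\le\|g\|_V$. Together with interlacing, this gives, simultaneously for all $z$,
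$$\|g_{11}-u_zI\|\le C\|g_z\|_V\sqrt{h/N}.\tag{S.9}$$

For a fixed real matrix $A$ with $p$ rows, (S.1) gives w.o.p.
$$\|Z_2'A\|\ge\tfrac12\sqrt{h/N}\,\|A\|,\qquad\|Z_2'A\|_F=(1+o(1))\sqrt{h/N}\,\|A\|_F.\tag{S.10}$$

First take $h=\lfloor cN\rfloor$, with $c$ so small that (S.9) is at most $\chi/(2\delta)$. Then $\|(I-g_{11})^{-1}\|\le2\delta/\chi$. By (S.8), $\|Z_2'R_zZ_3\|\le C\delta$ and $\|Z_2'R_zZ\|\le C$. Apply (S.10) conditionally to the real and imaginary parts, once for each appended group. This shows that $R_z$ is $\delta$-regular.

Next take $h=\lfloor\sqrt N\rfloor$. Expanding (S.8) gives, in spectral norm,
$$I+Z_1'R_zZ_1=\frac I{1-u_z}+\frac{g_{11}-u_zI}{(1-u_z)^2}+O(\delta h/N).$$
The normalized trace of this identity and (S.1) yield the formula for $\operatorname{tr}R_z$.

Let $A$ and $g$ be the matrix and the function in the second formula. The off-diagonal block gives
$$\|Z_2'AZ_3-g(G^+)_{23}\|_F=o\{h/(\delta\sqrt N)\}.$$
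By (S.10), $\|Z_2'AZ_3\|_F=(1+o(1))(h/N)\|A\|_F$. It remains to show that, uniformly in $g$,
$$\|g(G^+)_{23}\|_F^2=\frac{h^2}N\{\operatorname{Var}_{\mu_G}(g)+o(\|g\|_V^2)\}.\tag{S.11}$$
For $F=P_j\pm P_k$, the norm $\|F_{23}\|_F$ is a Lipschitz function of a uniform frame, so it fluctuates by $O(\log q/\sqrt N)$ w.o.p. Its second moment is $(1+o(1))h^2/N$ times the variance of the eigenvalues of $F$. Polarization, the expansion $g(G^+)=\sum b_jP_j$ and interlacing now give (S.11).

Finally, with $\Delta=\Upsilon-I$,
$$(Z\Upsilon Z'-z\Omega)^{-1}=R_z-R_zZ\,\Delta\{I+g_z(G)\Delta\}^{-1}Z'R_z.$$
The middle factor has norm $o(\delta)$, so the correction has norm $o(\delta)$ and rank at most $N$. All conclusions are preserved. ∎

**Proof of Proposition 1.** Since $\varphi\le CD$, we have $J\le CD^2$. If $D$ is bounded, the reverse inequality follows from $J\ge1/3$. If $D$ is large, Lemma 2 shows that $\varphi$ has mass at least $\tau/4$ on an interval of length $O(1/D)$. Hölder's inequality gives $\int\varphi^3\ge cD^2$. ∎

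## S2. Proofs of Proposition 2 and Theorems 1–2

Every set $B$ in the recursion omits at most $2l_*$ columns. By the Schur complement formula, $\Gamma_B$ has at most $s'$ nonzero entries per row, so each $\beta_a$ is $2s'$-sparse. Its condition number is at most $M$. There are polynomially many sets $B$, so statements that hold w.o.p. hold for all of them together.

For a given $B$, rescale $\Sigma$ and $\Psi$ in opposite directions so that $\Psi_{BB}^{-1}=\Gamma_B$. Define $Z$ by
$$(X_B^{(1)},\dots,X_B^{(n)})=\sqrt N\,\Sigma^{1/2}Z(I_n\otimes\Psi_{BB}^{1/2}),$$
and put $\Upsilon=I_n\otimes(\Psi_{BB}^{1/2}\Theta\Psi_{BB}^{1/2})$ and $\tilde W=\Sigma^{1/2}W\Sigma^{1/2}$. If $W=(\hat S-zI)^{-1}$, then $\tilde W=(Z\Upsilon Z'-z\Omega)^{-1}$. Each ratio $\hat\lambda_k/\lambda_k$ lies between the extreme eigenvalues of $\Upsilon$. Let $C^\circ(W)$ be $\hat C(W)$ computed from the true residuals.

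**Lemma 5.** *Let $\tilde W$ be a function of $Z$ that is $\delta$-regular w.o.p. Then w.o.p.*
$$\Big|\frac1{nN}\sum_kX_B^{(k)\prime}W\varepsilon_a^{(k)}\Big|_\infty\le\frac\theta2,\qquad C^\circ(W)=\frac{\operatorname{tr}\tilde W}NC_0+O(\delta\theta).\tag{S.12}$$
*If the first two bounds of (4.1) also hold, then*
$$\hat C(W)-C^\circ(W)=O\{(\delta_l+\delta_l^2/\delta)s\theta^2\}.\tag{S.13}$$

**Proof.** Condition on $Z$. Since $\|\tilde WZ\|\le C$, each coordinate in (S.12) is Gaussian with variance $O(1/(nN))$. The formula for $C^\circ$ follows from (S.1). In $\hat C-C^\circ$, each cross term is at most $\theta\max_a|\hat\beta_a-\beta_a|_1$. The quadratic term is at most $C\|Z'\tilde WZ\|\max_a|\hat\beta_a-\beta_a|_2^2$. ∎

**Proof of Proposition 2.** We use induction on $l$. At level one, $cI\preceq\Upsilon\preceq CI$ and $z<0$. At level $l\ge2$, the induction hypothesis and $s\theta\le q^{-2\zeta}\log q$ give
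$$\|\Upsilon-I\|\le C\delta_lq^{-\zeta}\log q.\tag{S.14}$$
By Lemma 2(ii), $\hat\delta\asymp q^{-\zeta(l-1)}+D^{-1}\log q$ for $l\ge2$. We claim that at every level $\tilde W_0$ is $\delta_l$-regular and
$$|\operatorname{tr}\tilde W_0|\ge cN,\qquad Z'\tilde W_0Z\succeq cP/\delta_l.\tag{S.15}$$
Here $P$ projects either onto the first $\lceil\tau N/2\rceil$ eigenvectors of $G$ or onto the remaining ones.

Suppose $z>0$. Then $\hat\delta\asymp\delta_l$ and $1/D=o(\hat\delta)$. By Lemma 2(ii) and (S.14), both $\lambda_-$ and $\lambda_*$ equal $\hat\lambda_*\{1+o(\hat\delta)\}$. So $g_z$ is positive and decreasing on $[\lambda_-,\infty)$, and equals $(1+o(1))/\hat\delta$ on $[\lambda_-,\lambda_*]$. Consequently
$$u_z\ge(\tau/2-o(1))/\hat\delta\ge3.$$
Lemma 4 gives regularity and the trace bound. The last bound in (S.15) follows from $Z'\tilde W_0Z=(\Upsilon-zG^{-1})^{-1}$, because $I-zG^{-1}\succeq c\hat\delta I$ dominates $\Upsilon-I$.

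Suppose $z<0$. Then $\delta_l\asymp1$ and $|z|\asymp\lambda_*$, so $c\le u_z\le1-c$. Lemma 4 with $\delta=1$ gives $\|R_z\|\le C$ and $\operatorname{tr}R_z\asymp N$. Now $0\prec cR_z\preceq\tilde W_0\preceq CR_z$, which gives (S.15). Regularity follows from
$$\|\tilde W_0\|_F^2\le\|\tilde W_0\|\operatorname{tr}\tilde W_0,\qquad\|\tilde W_0Z\|^2\le\|\tilde W_0\|\,\|Z'\tilde W_0Z\|.$$

Both possible projections $P$ are uniformly distributed and have rank at least $cN$. Hence w.o.p. the entries of $(I_n\otimes\Psi_{BB}^{1/2})P(I_n\otimes\Psi_{BB}^{1/2})$ are within $\log q/\sqrt N$ of their means. The Hessian $A$ of the smooth part of (3.3) therefore satisfies
$$v'Av\ge\frac c{\delta_l}\Big(|v|_2^2-\frac{C\log q}{\sqrt N}|v|_1^2\Big).$$

Let $v=\hat\beta_a-\beta_a$ and $S=\operatorname{supp}\beta_a$. Optimality and (S.12) give
$$0\le v'Av\le3\theta|v_S|_1-\theta|v_{S^c}|_1.$$
Thus $|v|_1\le C\sqrt s\,|v|_2$. Since $s\log q=o(\sqrt N)$, we obtain $|v|_2\le C\delta_l\sqrt s\,\theta$. This proves the first two bounds of (4.1).

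By Lemma 5 and (S.15), $\hat C(W_0)$ is a scalar multiple of $C_0+O(\delta_l\theta)$. Every assembled entry therefore has error at most $e=C\delta_l\theta$. If a truly nonzero entry is discarded, some true zero outranks it, so its true modulus is at most $2e$. The final error matrix is symmetric and has at most $2s'$ nonzero entries per row, each of modulus at most $2e$. Its norm is at most $4s'e$. ∎

**Proof of Theorem 1.** Since $D\le q^M$, we have $\delta_{l_*}\le2D^{-1}\log q$. So (S.14) gives $\|\Upsilon-I\|=o(1/D)$. By Lemma 2, $\hat\mu$ is close to $\mu$, and $\delta=\eta\hat w$ satisfies $c\eta\le D\delta\le C\eta$.

If no index were left out of $\mathcal K$, Lemma 3 and (S.7) would evaluate $\hat J_1$ and $\hat J_2$. For $k\notin\mathcal K$,
$$\int|1-g_{z_k}|^2d\hat\mu=\operatorname{Re}\{1-\hat u(z_k)\}+\cot\delta\,\operatorname{Im}\hat u(z_k)\le\frac{|1-\hat u(z_k)|}{\sin\delta}\le C\eta D^2,$$
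and $|\hat u(z_k)\{1-\hat u(z_k)\}|\le C\eta^2D^2$. Leaving these indices out therefore changes $\hat J_2^{1/2}$ by $O(\eta^{1/2}D)$ and $\hat J_1$ by $O(\eta^2D^2)$. By Proposition 1, both $\hat J_1$ and $\hat J_2$ equal $J\{1+O(\eta^{1/3})\}$. This proves the assertion about $\hat n_{ij}$.

The derivative of $g_{z_k}$ with respect to $\log x$ is $O(\delta^{-2})$, so $u_{z_k}=\hat u(z_k)+o(D)$. Lemma 4 thus applies to $\{z_k:k\in\mathcal K\}$, with $\chi$ depending on $\eta$. For $W=\hat W/D^2$, it shows that $\tilde W$ is $(1/D)$-regular and that
$$\frac{\operatorname{tr}\tilde W}N=\frac{\hat J_1}{D^2}+o(1),\qquad\frac{\|\tilde W\|_F^2}N=\frac{\hat J_2}{D^4}+o(D^{-2}).$$
In particular,
$$n\,r(W)=(1+o(1))\hat n_{ij},\qquad\|\tilde W\|/\|\tilde W\|_F=O(N^{-1/2}).\tag{S.16}$$

By (S.13), $\hat C(W)-C^\circ(W)=O\{s\log^4q/(DnN)\}=o(n_*^{-1/2})$. Condition on $Z$ and diagonalize $\tilde W$. Then $C^\circ(W)$ is a weighted sum of outer products of independent $N(0,C_0)$ vectors. By (S.16), the Lindeberg condition holds. The central limit theorem and the delta method for a correlation coefficient finish the proof. ∎

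**Proof of Theorem 2.** Under $H_{0ij}$, the preceding proof and (S.12) give $\hat T_{ij}=(1+o(1))U_{ij}+o(1)$ w.o.p. Here $U_{ij}$ is, given $Z$, a centered Gaussian quadratic form with variance one and matrix norm $O(N^{-1/2})$. By (S.1), its two-sided tail is at most $2\exp\{-(1-o(1))x^2/2\}$ for $x\le\log q$. It follows that $\mathbb E\min(q^3,1/p_{ij})\le C$.

Put $Q=\binom q2$. If $H_{0ij}$ is rejected, there are at least $\max(1,Qp_{ij}\log q)$ rejections. As in the e-value argument of Wang and Ramdas (2022),
$$\mathrm{FDR}\le\frac1{Q\log q}\sum_{\rho_{ij}=0}\mathbb E\min(Q\log q,1/p_{ij})\le\frac C{\log q}.\qquad∎$$

## S3. Proofs of Theorems 3–4

Now take $N'=N$. Equip the positive definite cone with the complete metric $\operatorname{tr}\{(G^{-1}dG)^2\}$. Its volume, proportional to $(\det G)^{-(N+1)/2}dG$, is invariant under congruence. With respect to this volume, $G$ has the smooth positive density
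$$e^{-U(G)}\propto(\det G)^{p/2}\int\exp\{-\tfrac N2\operatorname{tr}(Q'\Omega QG)\}\,dQ,$$
where $Q$ is a uniform $p\times N$ orthonormal frame.

The function $U$ depends only on the eigenvalues of $G$. Put $e_j=(2/N)\,\partial U/\partial\log\lambda_j$, and let a bar denote an average over $j$. For an $N\times N$ matrix $E$, let $\mathcal X_E$ denote differentiation along the volume-preserving flow $G\mapsto e^{tE}Ge^{tE'}$.

**Lemma 6.** *There is a function $\Lambda(G)$, with bounded moments of each fixed order and with $\Lambda\le C$ w.o.p., such that almost surely*
$$\max_j|e_j|\le\Lambda D,\qquad\mathcal X_E^2U\le\Lambda ND^2\|E\|_F^2\quad\text{for all }E.$$

**Proof.** Moving every $y_k$ with velocity $Ey_k$ produces $\mathcal X_E$, but gives a bound of order $p$. We instead move the rows with small $\sigma_k$ more slowly.

Suppose $p>(1+\tau)N$. Scale so that $\kappa((1+\tau)N)=1$, and put $a_k=\min(1,\sigma_k)$. Since $\sigma_k(1-a_k)=a_k(1-a_k)$, we may write
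$$K_1=GH_{a\sigma}^{-1}=I+H_{a(1-a)}H_{a\sigma}^{-1},\qquad K_2=H_{a^2\sigma}H_{a\sigma}^{-1}=I-H_{a^2(1-a)}H_{a\sigma}^{-1}.$$
Put $F=EK_1$, and let $V$ be the vector field $\dot y_k=a_kFy_k$. For any weights $b$,
$$VH_b=FH_{ab}+H_{ab}F'.\tag{S.17}$$
In particular $VG=EG+GE'$, so $V$ lifts $\mathcal X_E$.

Let $\partial_{kj}$ differentiate the $j$th coordinate of $y_k$. For any matrix $A$ and any symmetric $B$,
$$\sum_{k,j}a_k\{A(\partial_{kj}H_b)By_k\}_j=\operatorname{tr}A\,\operatorname{tr}(H_{ab}B)+\operatorname{tr}(AH_{ab}B).$$
Combining this with $\partial K_1=(\partial G-K_1\partial H_{a\sigma})H_{a\sigma}^{-1}$ gives
$$\operatorname{div}V=ND\operatorname{tr}F+(N+1)\operatorname{tr}E-\operatorname{tr}F\operatorname{tr}K_2-\operatorname{tr}(FK_2).$$
So the Gaussian divergence $\mathcal S=\sum y_k'\dot y_k-\operatorname{div}V$ equals $N\operatorname{tr}(E\mathcal M)$, where
$$\mathcal M=K_1\Big\{H_a-DI+\frac{(\operatorname{tr}K_2)I+K_2}N\Big\}-\frac{N+1}NI.$$

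Integrate by parts once and twice against a smooth, compactly supported function of $G$. Doing this both on the cone and in the variables $y_k$ gives
$$\mathcal X_EU=\mathbb E(\mathcal S\mid G),\qquad\mathcal X_E^2U=\mathbb E(V\mathcal S\mid G)-\operatorname{Var}(\mathcal S\mid G).\tag{S.18}$$
The second identity is a form of the missing information principle (Louis, 1982).

Put $\Xi=1+\|H_{a^2}\|+\|H_{a^2}^{-1}\|+\|H_a-DI\|$. Since $H_{a\sigma}\succeq H_{a^2}$, we have $\|K_1\|\le C\Xi^2D$ and $\|K_2\|\le C\Xi^2$. By (S.17), $\|VH_b\|_F\le2\Xi\|F\|_F$ whenever $0\le b\le a$, and
$$V(H_{a\sigma}^{-1})=-H_{a\sigma}^{-1}FK_2-K_2'F'H_{a\sigma}^{-1}.$$
Thus $\|VK_1\|_F\le C\Xi^CD\|F\|_F$ and $\|VK_2\|_F\le C\Xi^C\|F\|_F$. The product rule gives
$$\|\mathcal M\|\le C\Xi^CD,\qquad\|V\mathcal M\|_F\le C\Xi^CD^2\|E\|_F.$$
At a diagonal $G$ we have $\mathcal X_EU=N\sum E_{jj}e_j$. So (S.18) proves both inequalities with $\Lambda=C\,\mathbb E(\Xi^C\mid G)$.

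It remains to bound $\Xi$. By (S.2), only $\|H_{a^2}^{-1}\|$ needs attention. For a unit vector $v$ and $x>0$,
$$\mathbb Ee^{-xNv'H_{a^2}v}=\prod_k(1+2xa_k^2)^{-1/2}\le(1+2x)^{-(1+\tau)N/2}.$$
Hence $\mathbb P(v'H_{a^2}v\le4t^2)\le(Ct^{1+\tau})^N$. Use a net of mesh $t^{1+\tau/2}$ on the event $\|H_{a^2}\|\le t^{-\tau}$, and (S.2) on its complement. This gives $\mathbb P\{\lambda_{\min}(H_{a^2})\le t^2\}\le t^{cN}$ for all $t\le c$. So every fixed moment of $\Xi\,1\{\Xi>C\}$ is exponentially small in $N$, and the claims about $\Lambda$ follow.

If $p\le(1+\tau)N$, take $a_k=1$. Then $\mathcal M=H_a-DI$, and the same argument applies with no inverse in $\Xi$. ∎

**Lemma 7.** *With overwhelming probability, $\overline{e^2}\le(1+o(1))J$.*

**Proof.** We have $|\nabla U|^2=N^3\overline{e^2}/4$. The radial formula for the Laplacian of the cone (Helgason, 1984) reads
$$\triangle U=\sum_{j\le k}h_{jk},\qquad h_{jj}=\frac{\partial^2U}{\partial(\log\lambda_j)^2},\qquad h_{jk}=\frac N4\,\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}(e_j-e_k).$$
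At a diagonal $G$, $h_{jk}$ is the second derivative of $U$ along the geodesic $G^{1/2}e^{tH}G^{1/2}$. Here $H$ is the symmetric matrix of unit Frobenius norm supported on $(j,k)$ and $(k,j)$. This geodesic is the flow of $E=G^{1/2}HG^{-1/2}/2$. Lemma 6 gives
$$h_{jk}\le\tfrac14\Lambda ND^2\cosh\log(\lambda_j/\lambda_k).\tag{S.19}$$

Take $\delta=\eta/D$ and $w_{jk}=(\lambda_j-\lambda_k)^2/|\lambda_j-\lambda_ke^{\mathrm i\delta}|^2\in[0,1]$. With $\xi_j=\xi_{\mu_G}(\lambda_j)$, (S.7) gives
$$\sum_{j<k}w_{jk}h_{jk}=N^3\,\overline{e\xi}/4.$$
Direct calculation also gives
$$(1-w_{jk})\cosh\log(\lambda_j/\lambda_k)\le\delta^2+2\tan(\delta/2)\operatorname{Im}g_{\lambda_ke^{\mathrm i\delta}}(\lambda_j).$$
By Lemmas 2 and 3, the right side has average $O(\eta)$ w.o.p. Apply (S.19) to $\sum(1-w_{jk})h_{jk}$, and use $2\overline{e\xi}\le\overline{e^2}+\overline{\xi^2}$.

Put $\mathcal I=\overline{e^2}/D^2$, $\mathcal L=4\triangle U/(N^3D^2)$ and $x_0=J/D^2+C\eta^{1/3}$. We have shown that
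$$\mathcal L\le(\mathcal I+x_0)/2\quad\text{w.o.p.}\tag{S.20}$$
The same estimates give $\mathcal L\le C_\eta\Lambda$ and $\mathcal I\le\Lambda^2$ almost surely.

Let $Y=(\mathcal I-x_0)_+$ and $k\ge2$. Since $\nabla U$ is a diagonal direction, Lemma 6 gives $\langle\nabla\mathcal I,\nabla U\rangle\le\Lambda ND^2\mathcal I/2$. The vector field $Y^ke^{-U}\nabla U$ is integrable, and so is the positive part of its divergence. Take cutoff functions that increase to one and whose gradients tend uniformly to zero. They show that the divergence integrates to zero. Therefore
$$\mathbb E\{Y^k(\mathcal I-\mathcal L)\}\le2kN^{-2}\,\mathbb E(Y^{k-1}\Lambda\mathcal I).$$
By (S.20), $\mathbb EY^{k+1}\le C_kN^{-2}\mathbb EY^{k-1}+O(q^{-K})$ for every $K$. Iteration gives $\mathbb EY^{2k+1}=O(q^{-2k})$, so $Y=o(1)$ w.o.p. Since $\eta$ is arbitrary and $J\asymp D^2$, the lemma follows. ∎

Let $\bar{\mathbb P}_\Gamma$ be the law of the data with column precision $\Gamma/(\det\Gamma)^{1/q}$ and row covariance $O\Sigma O'$, where $O$ is Haar distributed. This law is a mixture over $\{\Gamma\}\times\mathcal O(\Sigma)$.

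**Lemma 8.** *Let $\Gamma_t$, $0\le t\le\rho$, be a smooth path. Suppose that $E_t=\Gamma_t^{-1/2}\dot\Gamma_t\Gamma_t^{-1/2}$ has rank at most two and that $\sup_t\|E_t\|_F^2\le2+o(1)$. For a test $\phi$, put $b(t)=\bar{\mathbb E}_{\Gamma_t}\phi$.*

*(i) If $\rho\sqrt{n_*}\to h$ and $b(0)\le\alpha+o(1)$, then $b(\rho)\le\Phi\{\Phi^{-1}(\alpha)+h\}+o(1)$.*

*(ii) If $n_*\rho^2\le4\log q$ and $b(\rho)$ is bounded away from zero, then $b(0)\ge q^{-o(1)}e^{-n_*\rho^2/2}$.*

**Proof.** The Gram matrix of the $N$ columns is sufficient, and it is a congruence transform of $G$. The score is therefore
$$\dot\ell_t=-\tfrac N2\operatorname{tr}(\mathcal E\,Q'\Delta Q),\qquad\Delta=\operatorname{diag}(e_j-\bar e).$$
Here $\mathcal E$ is the restriction of $I_n\otimes E_t$ to a $2n$-dimensional space containing its range, and $Q$ is a uniform $N\times2n$ frame independent of $\Delta$. The centering of $\Delta$ comes from the normalization by the determinant.

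Write a standard Gaussian $N\times2n$ matrix in polar form as $\mathcal Z=QP$, with $P$ independent of $Q$. We have $\mathbb E\|P/\sqrt N-I\|^2=O(1/q)$. So the map $F\mapsto\mathbb E(PFP)/N$ is within $o(1)$ of the identity, for both the spectral and the Frobenius norm. Choose a symmetric $F$ with $\mathbb E(PFP)/N=\mathcal E$, and put
$$\mathcal Q=-\tfrac12\operatorname{tr}(F\mathcal Z'\Delta\mathcal Z).$$
Then $\dot\ell_t=\mathbb E(\mathcal Q\mid Q,\Delta)$.

Given $\Delta$, the variable $\mathcal Q$ is a centered Gaussian quadratic form. By Lemmas 6 and 7, w.o.p. its matrix norm is $O(D)=O(\sqrt{n_*/N})$, and its variance is
$$\tfrac12\|F\|_F^2\|\Delta\|_F^2\le(1+o(1))\,nN\,\overline{e^2}\le(1+o(1))\,n_*.$$
The exceptional event contributes $O(q^{-K})$ below, by the moment bounds for $\Lambda$. For every real $x$, Jensen's inequality gives
$$\dot b/\sqrt{n_*}=\bar{\mathbb E}(\phi\dot\ell_t)/\sqrt{n_*}\le xb+\mathbb E(\mathcal Q/\sqrt{n_*}-x)_+.\tag{S.21}$$

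For (i), take $x=-\Phi^{-1}(b)$. The central limit theorem for quadratic forms bounds the right side of (S.21) by the standard normal density at $x$, plus $o(1)$. So $\Phi^{-1}(b)$ grows at rate at most $(1+o(1))\sqrt{n_*}$ while $b$ stays in a compact subset of $(0,1)$. This proves (i).

For (ii), fix a small $\epsilon>0$ and put $y=\{2\log(1/b)\}^{1/2}$. When $b\ge q^{-3}$, take $x=(1+\epsilon)y$. By (S.1), the last term of (S.21) is at most $Cb$. Hence $-\dot y\le(1+2\epsilon)\sqrt{n_*}$ whenever $C_\epsilon\le y\le\sqrt{6\log q}$. Integrating backwards from $\rho$ gives $y(0)\le O(1)+(1+2\epsilon)\rho\sqrt{n_*}$. Since $\epsilon$ is arbitrary, (ii) follows. ∎

**Proof of Theorem 3.** The vectors $\Gamma^{-1/2}\gamma_i/\sqrt{\gamma_{ii}}$ and $\Gamma^{-1/2}\gamma_j/\sqrt{\gamma_{jj}}$ are orthonormal. So the nonzero eigenvalues of $E_t$ are $-1/(1-t)$ and $1/(1+t)$. Lemma 8(i) bounds the power averaged over $O$, and hence its infimum. ∎

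**Proof of Theorem 4.** (i) Choose $\eta$ so that $(1+\epsilon)^2(1-\eta)(1-C\eta^{1/3})>1$. By Theorem 1, each edge satisfies
$$p_{ij}\le(\varpi/q^2)^{1+c}\le\varpi/(q^2\log q)$$
with probability tending to one, uniformly over edges. By Markov's inequality, this holds for a proportion $1-o_{\mathbb P}(1)$ of the edges. If it holds for at least $\varpi/2$ of them, the Benjamini–Hochberg procedure reports all of those. So $\mathrm{FNR}\to0$, and Theorem 2 gives $\mathrm{FDR}\to0$.

(ii) We use a Bayes argument of the kind familiar from sparse sequence models (Abraham et al., 2024). Let $A$ be the adjacency matrix of a random graph with independent edges of probability $\nu=1.5\varpi/\binom q2$. With probability tending to one, it has between $\varpi$ and $2\varpi$ edges, and the event $\mathcal D$ that all degrees are at most $s-2$ occurs. Put $\rho=(1-\epsilon)\rho_*$, and on $\mathcal D$ draw the data from $\bar{\mathbb P}_{I-\rho A}$. Since $\rho s\to0$, the prior concentrates on $\mathcal G(\varpi,\rho)$.

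Fix $L$, and modify the procedure to report nothing whenever it would report more than $L\varpi$ edges. Let TP and FP count the true and false reports of the modified procedure.

Fix a pair and the rest of the graph, with degrees at most $s-2$. Let $b_1$ and $b_0$ be the probabilities of reporting the pair when it is present and when it is absent. Lemma 8(ii) applies to the linear path that inserts this edge. If $b_1\ge\epsilon_1$ for a fixed $\epsilon_1>0$, it gives
$$b_0\ge q^{-o(1)}\nu^{(1-\epsilon)^2}\gg\nu.$$
Hence $b_1\le\epsilon_1+o(1)\,b_0/\nu$ uniformly. Summing over pairs and graphs yields
$$\mathbb E(\mathrm{TP};\mathcal D)\le1.5\epsilon_1\varpi+o(1)\,\mathbb E(\mathrm{FP};\mathcal D)\le1.5\epsilon_1\varpi+o(\varpi).$$
Since $\epsilon_1$ is arbitrary, $\mathrm{TP}=o_{\mathbb P}(\varpi)$.

So when the original procedure reports at most $L\varpi$ edges, it misses a proportion $1-o_{\mathbb P}(1)$ of the true ones. When it reports more, at least a proportion $1-2/L$ of its reports are false. Its Bayes risk is at least $1-2/L-o(1)$, and $L$ is arbitrary. ∎

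## S4. Proof of Proposition 3

Suppose that uniformly bounded, equicontinuous densities converge weakly to a probability density. Then they converge in $L^1$, so the integrals of their cubes converge. By Lemma 1, this applies in (a) and (c).

(a) Scale so that $\sum_{j>k}\sigma_j^2=N$. Then $\sigma_{k+1}\to0$ and $b=N^{-1}\sum_{j>k}\sigma_j\to\infty$. Also $d(xN)\sim\sqrt x\,Nb$, which gives (C3).

Evaluate (S.4) at $z=b+\omega$ for fixed $\omega$ with $\operatorname{Im}\omega>0$. The first $k$ terms of $u$ contribute at most $\sqrt{k/N}$. Expanding the others gives $1+\omega m+m^2=o(1)$. So $\lambda-b$, and hence $b\log(\lambda/b)$, converges to the standard semicircle law. The cube of its density has integral $3/(4\pi^2)$, which gives $J\sim b^2$.

(b) Comparison with integrals gives, for $x\asymp N$,
$$d(x)\asymp\sqrt{xp}\quad(\gamma<1/2),\qquad d(x)\asymp x+x^\gamma\sum_{x<k\le p}k^{-\gamma}\quad(\gamma>1/2).$$
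These imply (C3), and Proposition 1 gives the orders.

(c) The eigenvalues are proportional to $\sin^{-2}\{(2k-1)\pi/(4p+2)\}$, so $d(x)\asymp x$ for $x\asymp N$. Scale so that $\sigma_{\lceil xN\rceil}\to4/(\pi x)^2$. For $z<0$, dominated convergence turns (S.4) into $u=\sqrt m$, that is, $zu^2-u+1=0$. The limiting log-density is
$$\varphi(\log x)=\frac{\sqrt{4x-1}}{2\pi x},\qquad x\ge1/4.$$
It satisfies $\int\varphi^3=1/(2\pi^2)$, so $J\to1$.

(d) For fixed $x>1/2$, $d(xN)\sim\{(x-1/2)Np\}^{1/2}$. This gives (C3), and Proposition 1 gives $n_*\asymp np$.

Let $P$ project onto the kernel of $\hat S$. Then $W=f(0)P+W_1$, where both terms are positive semidefinite and $W_1$ has rank at most $N$. Therefore
$$r(W)^{1/2}\le r(P)^{1/2}+N^{1/2}.$$
Split $Z$ into its first $\lfloor N/2\rfloor$ rows $Z_{\mathrm I}$ and the remaining rows $Z_{\mathrm{II}}$. The leading block of $\Sigma^{1/2}P\Sigma^{1/2}$ is
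$$\{p^{-1}I+Z_{\mathrm I}(Z_{\mathrm{II}}'Z_{\mathrm{II}})^{-1}Z_{\mathrm I}'\}^{-1}.$$
By the standard bounds on Gaussian singular values, all its eigenvalues are of order $p/N$ w.o.p. The other diagonal block is at most $I$. So $\Sigma^{1/2}P\Sigma^{1/2}$ has trace $O(p)$ and squared Frobenius norm at least $cp^2/N$. Hence $r(P)=O(N)$. ∎
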